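# ON THE LIMITS OF THREE INTEGER MULTIFLOW THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank, Karzanov, and Sebő [*SIAM J. Discrete Math.*, 10 (1997), pp. 158–170] treated three theorems on edge-disjoint paths in undirected graphs: the locking theorem, the min-max theorem for bistable demand graphs, and a feasibility theorem for node demands. We determine how far the parity hypothesis of all three, and the hypothesis on the demand graph in the last one, can be relaxed.

Locking a 3-cross-free family is NP-complete with one inner node of odd degree, and the integer two-commodity flow problem is NP-complete with two. With $p$ odd inner nodes and a bistable demand graph, a maximum integer multiflow can be approximated within an additive error of $\lfloor p/2\rfloor$. Unless P = NP, this is optimal for every such demand graph that has no isolated node and is not complete multipartite.

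If every terminal lies in at most $r$ maximal stable sets of the demand graph ($r\ge2$), a Hall-type cut condition guarantees that node demands can be met fractionally with congestion $2r-3$. This bound is attained for every $r$. Among demand graphs without isolated nodes, only the two-covered ones guarantee congestion 1.

**Key words.** multiflow, Eulerian graph, locking, node demands, NP-completeness, flow-cut gap

**AMS subject classifications.** 05C38, 68Q17, 90B10, 90C27

## 1. Introduction

Consider an undirected *supply graph* $G=(V,E)$, with parallel edges allowed, and a *demand graph* $H=(T,F)$ on a set $T\subseteq V$ of *terminals*. The remaining nodes are *inner*, and $(G,T)$ is *inner Eulerian* if they all have even degree. A path is *admissible* if its ends are adjacent in $H$. We write $\mu(G,H)$ for the largest number of edge-disjoint admissible paths.

Frank, Karzanov, and Sebő [3] gave short proofs of the locking theorem and the min-max theorem of Karzanov and Lomonosov [7]. The latter extends the two-commodity theorem of Rothschild and Whinston [13]. They also introduced the node demand problem and solved it for two-covered demand graphs. Each of these three results has a parity hypothesis and a structural hypothesis. Karzanov and Pevzner [8] showed that the structural hypotheses of the first two are necessary. We examine the other four hypotheses.

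With no parity hypothesis, the maximization problem is NP-hard for two commodities, by Even, Itai, and Shamir [2]. It is tractable when $H$ is complete multipartite, by Mader's theory [11], and Hirai and Pap [6] classified the tractable weighted problems. Vygen [15] proved NP-completeness for three commodities with $G+H$ Eulerian. These results leave open the possibility that a bounded number of odd inner nodes is harmless. Slivkins [14] obtained a positive result for nearly Eulerian acyclic digraphs, with the number of paths as a further parameter.

Our first contribution rules out this possibility and finds the exact thresholds. One odd inner node makes locking hard (Theorem 3.1). Two make maximization hard, and each further pair costs exactly one path in polynomial time (Proposition 4.2 and Theorem 4.3). In particular, the integer two-commodity problem is NP-complete for graphs obtained from inner Eulerian ones by deleting a single edge.

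Our second contribution extends the node demand theorem, in fractional form, to every demand graph. If each terminal lies in at most $r\ge 2$ maximal stable sets, the worst congestion under the cut condition is exactly $2r-3$ (Theorems 5.2 and 6.1). The extremal example has $2r+2$ terminals. So the gap can be linear in $|T|$, whereas it is $O(\log|T|)$ for ordinary demands [10]. We also prove the converse of the node demand theorem and characterize the classes of demand graphs with bounded gap.

For a function $m$ we put $m(X):=\sum_{x\in X}m(x)$. The number of edges leaving a node set $X$ is $d(X)$, or $d_G(X)$. A *$T$-path* joins two distinct terminals. For $A\subseteq T$, the largest number of edge-disjoint paths from $A$ to $T-A$ is $\lambda(A)$, or $\lambda(A;G)$. For a path $P$, the graph $G-P$ arises by deleting the edges of $P$. The set of neighbors of $S\subseteq T$ in $H$ is $N(S)$.

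## 2. Two flows and a path

A family of edge-disjoint $T$-paths *locks* $\mathcal L\subseteq 2^T$ if, for every $A\in\mathcal L$, it has $\lambda(A)$ members with exactly one end in $A$. Sets $A,B\subseteq T$ *cross* if $A\cap B$, $A-B$, $B-A$, and $T-(A\cup B)$ are all nonempty. A family without three pairwise crossing sets is *3-cross-free*.

**LOCKING THEOREM 2.1** (see [7, 3]). *If $(G,T)$ is inner Eulerian, then every 3-cross-free family can be locked.*

All our hardness results come from one construction. In this section
$$T=\{s_1,t_1,s_2,t_2\},\qquad A=\{s_1,s_2\},\qquad B=\{s_1,t_2\}.$$
Call a $T$-path *straight* if it joins $s_1$ to $t_1$ or $s_2$ to $t_2$. Equivalently, both $A$ and $B$ separate its ends. A *terminal edge* is an edge incident with $T$.

**LEMMA 2.2.** *From a 3-SAT formula $\Phi$ one can construct in polynomial time a graph $G$, with no edge inside $T$, that has the following properties.*

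(a) *$d(s_i)=d(t_i)=:\alpha_i$ for $i=1,2$. Exactly two inner nodes $u,v$ have odd degree, and all edge multiplicities but two are even.*

(b) *$\lambda(A)=\lambda(B)=\alpha$, where $\alpha:=\alpha_1+\alpha_2$.*

(c) *If $\Phi$ is satisfiable, then $G$ has $\alpha$ edge-disjoint straight paths.*

(d) *If $\Phi$ is unsatisfiable, then among any $\alpha$ edge-disjoint $T$-paths at least three are not straight.*

*Proof.* The idea is that the edges left unused by $\alpha$ paths must contain a path from $u$ to $v$. The flow leaving $A$ will restrict the edges available to this path. The flow leaving $B$ will forbid it to visit certain pairs of nodes.

We begin with the usual encoding of satisfiability by forbidden pairs (cf. [4]). Assume that each clause has exactly three literal occurrences, and repeat every clause five times. Take nodes $u=z_0,z_1,\dots,z_n=v$, with one consecutive pair for each variable and one for each clause. Join the pair of a variable by two internally disjoint paths, one for each of its literals. Join the pair of a clause by three paths of length two, one for each occurrence $o$ in it, and denote their middle nodes by $x_o$. We call all these paths *branches*.

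For each occurrence $o$ of a literal, place a node $y_o$ inside the branch of the opposite literal. Subdivide so that no two nodes $y_o$ are adjacent. Let $D$ be the resulting graph. Its nodes other than the $x_o$ and $y_o$ are called *free*.

A $(u,v)$-path of $D$ takes one branch between each consecutive pair. It thus selects a truth assignment and an occurrence in every clause. It has a *conflict* at $o$ if it contains both $x_o$ and $y_o$, that is, if the selected occurrence $o$ is false. If $\Phi$ is satisfiable, some path has no conflict. Otherwise every path has at least five.

A *wire* is a path with five new internal nodes. Join $x_o$ to $y_o$ by a wire for every $o$. Add a node $z^*$ and join it to each free node by eight wires. Finally, double every edge. Call this graph $K$.

Define a flow $\varphi$ in $K$ as follows.

- On each wire, the first, third, and fifth internal nodes send two units to each of their two neighbors.
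- Each $x_o$ sends one unit to each of its two neighbors in $D$.
- For each variable, one unit runs along one of its two branches.

Let $g(x)$ be the net outflow of $\varphi$ at $x$. Then $g=\pm4$ inside the wires, $g(x_o)=0$, and $g(y_o)=-2$. The branches between a consecutive pair contribute an odd amount to each node of the pair. Hence $g$ is odd exactly at $u$ and $v$.

Define a second function $h$. Put $h=0$ inside the wires, $h(x_o)=4$, and $h(y_o)=2$. At a free node let $h\in\{0,1,2,3\}$ be the residue of $g$ modulo 4. Choose $h(z^*)$ so that $h$ sums to zero. Since $g$ also sums to zero, $g\equiv h\pmod 4$ everywhere. Put
$$\beta_1:=(g+h)/2,\qquad \beta_2:=(g-h)/2 .$$
Then $\beta_2$ is even everywhere, and $\beta_1$ is odd exactly at $u$ and $v$. To obtain $G$, join each node $x$ of $K$ by $|\beta_i(x)|$ edges to $s_i$ if $\beta_i(x)>0$, and to $t_i$ if $\beta_i(x)<0$. Property (a) follows.

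**CLAIM 1.** *Let $P$ be empty or a $(u,v)$-path of $D$ with no conflict. Then $\lambda(A;G-P)=\lambda(B;G-P)=\alpha$.*

*Proof.* Since $g=\beta_1+\beta_2$, a flow in $K-P$ with net outflow $g$ extends to a flow from $A$ to $T-A$ that saturates all terminal edges. The same holds for $h=\beta_1-\beta_2$ and $B$. For $g$ we can take $\varphi$, which uses at most one unit on each double edge of $D$.

For $h$, treat each occurrence $o$ separately. If $x_o\notin P$, let $x_o$ send two units to each of its neighbors in $D$, and let $y_o$ send one unit to each of its own. If $x_o\in P$, then $y_o\notin P$. In this case let $x_o$ send one unit to each neighbor in $D$ and two units along the wire to $y_o$, and let $y_o$ send two units to each neighbor in $D$.

The net outflows at $x_o$ and $y_o$ are now 4 and 2. A free node has received at most 12 units and has $h\le3$. It must therefore pass on at most 15 units, and its eight wires carry these to $z^*$. The balance at $z^*$ is correct because $h$ sums to zero. □

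Taking $P$ empty gives (b). If $\Phi$ is satisfiable, take a path $P$ with no conflict. Then $(G-P,T)$ is inner Eulerian, so some family of paths in $G-P$ locks $\{A,B\}$. There are only $2\alpha$ terminal edges. Thus the family has exactly $\alpha$ members, and all are straight. This proves (c).

To prove (d), consider $\alpha$ edge-disjoint $T$-paths. They use all terminal edges, and none passes through a terminal. The unused edges lie in $K$ and have odd degree exactly at $u$ and $v$, so they contain a $(u,v)$-path $P$. Call a node set $X$ of $K$ *deficient* if
$$d_{K-P}(X)<\max(|g(X)|,|h(X)|)=|\beta_1(X)|+|\beta_2(X)|. \tag{2.1}$$

**CLAIM 2.** *If $\Phi$ is unsatisfiable, there are five disjoint deficient sets.*

*Proof.* If $P$ enters a wire, it traverses it. Each of the five internal nodes then has degree 2 in $K-P$ and has $|g|=4$. Otherwise $P$ lies in $D$ and has five conflicts. For a conflict $o$, let $X$ consist of $x_o$, $y_o$, and the wire between them. Then $h(X)=6$, while $d_{K-P}(X)=8-4=4$. □

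Suppose that all terminal edges incident with a set $X$ belong to straight paths. By flow conservation, the $(s_i,t_i)$-paths use at least $|\beta_i(X)|$ edges of $K-P$ leaving $X$. So $X$ is not deficient. Consequently, at least five terminal edges belong to paths that are not straight, and (d) follows. □

*Remark.* Doubling all edges of $G$ gives an Eulerian graph. By (b) and Theorem 2.1, it has $2\alpha$ edge-disjoint straight paths. Hence, whether or not $\Phi$ is satisfiable,

(2.2) $\quad G$ has a half-integer packing of straight paths of value $\alpha$.

## 3. The locking problem

If $\mathcal L$ has no crossing pair, the number of its members separating two terminals is a tree metric. Lockability can then be decided in polynomial time in every graph by [6]. A crossing pair changes the situation.

**THEOREM 3.1.** (a) *Fix a 3-cross-free family $\mathcal L$ with two crossing members. Deciding whether $\mathcal L$ can be locked is NP-complete for graphs with two odd inner nodes.*

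(b) *There is a 3-cross-free family of three sets on five terminals for which the problem is NP-complete for graphs with one odd inner node.*

*Proof.* Membership in NP is clear. For (a), choose $s_1,t_1,s_2,t_2$ so that the two crossing members have traces $A$ and $B$ on them. Use the graph of Lemma 2.2 and leave the other terminals isolated. By Lemma 2.2(b), a locking family consists of $\alpha$ straight paths.

Conversely, $\alpha$ straight paths saturate the terminal edges. They therefore lock every set whose trace is neither $\{s_1,t_1\}$ nor $\{s_2,t_2\}$. A set with one of these traces would cross both chosen members, so it is not in $\mathcal L$. Thus $\mathcal L$ can be locked precisely when $\Phi$ is satisfiable.

For (b), attach a fifth terminal $z$ to $v$ by one edge, and let $\mathcal L:=\{A,\,A\cup\{z\},\,B\}$. Now $u$ is the only odd inner node. All three sets have $\lambda=\alpha$, so $\alpha$ straight paths lock them.

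Conversely, in a locking family $\alpha$ paths end in $\{s_1,s_2\}$ and $\alpha$ paths end in $\{t_1,t_2\}$. This accounts for all $2\alpha$ old terminal edges. The total number of ends is even, so no path ends at $z$. Hence there are exactly $\alpha$ paths, and they are straight. □

*Remark.* Three sets are needed in (b), unless P = NP. Suppose that there are two sets and that $u$ is the only odd inner node. Attach a new terminal $z$ to $u$, and try the four ways of assigning $z$ to the two sets. The sets can be locked if and only if one assignment raises both values of $\lambda$. For sufficiency, apply Theorem 2.1 and discard the path ending at $z$. For necessity, note that a locking family leaves an unused path from $u$ to some terminal $t$, and put $z$ in the sets that miss $t$.

## 4. Maximization

A family of disjoint subsets $X_1,\dots,X_k$ of $V$ is an *admissible subpartition* if it covers $T$ and each $X_i\cap T$ is stable in $H$. Let $\tau(G,H)$ be the minimum of $\sum_i d(X_i)/2$ over these families. It bounds the value of every packing of admissible paths, integer or fractional. The graph $H$ is *bistable* if $T$ has two partitions such that two terminals are adjacent exactly when both partitions separate them.

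**THEOREM 4.1** (see [7, 3]). *If $(G,T)$ is inner Eulerian and $H$ is bistable, then $\mu=\tau$, and a maximum family of paths can be found in polynomial time.*

Adding a universal terminal, a device used in [3, section 4], gives the following extension.

**PROPOSITION 4.2.** *If $H$ is bistable and $G$ has at most $p$ odd inner nodes, then at least $\tau-p/2$ edge-disjoint admissible paths can be found in polynomial time. In particular, $\mu=\lfloor\tau\rfloor$ when $p\le1$.*

*Proof.* Add a terminal $z$, joined in the supply graph to the odd inner nodes and in the demand graph to all terminals. Theorem 4.1 applies to the new pair $(G',H')$. Let $k:=\lambda(\{z\};G')\le p$. In an admissible subpartition, the member containing $z$ contains no other terminal. Hence $\tau(G',H')\ge\tau+k/2$.

No path of a maximum family passes through $z$, since it could be cut there into two admissible paths. Discarding the at most $k$ paths that end at $z$ leaves at least $\tau-k/2$. □

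The additive error of this algorithm is at most $\lfloor p/2\rfloor$. We show that it cannot be reduced.

**THEOREM 4.3.** *Fix $p\ge2$ and a graph $H$ that has no isolated node and is not complete multipartite. For supply graphs with at most $p$ odd inner nodes, it is NP-hard to distinguish between*
$$\mu=\tau\qquad\text{and}\qquad \mu\le\tau-\lfloor p/2\rfloor .$$
*This remains true if all but at most $p$ edge multiplicities are even.*

*Proof.* Since $H$ is not complete multipartite, it has an edge $s_2t_2$ and a third node $s_1$ adjacent to neither end. Let $t_1$ be a neighbor of $s_1$. Take $q:=\lfloor p/2\rfloor$ copies of the graph of Lemma 2.2, sharing only these four terminals, and leave the other terminals isolated.

The singletons of $T$ show that $\tau\le q\alpha$, and (2.2) gives equality. If $\Phi$ is satisfiable, then $\mu=q\alpha$.

Suppose that $\Phi$ is unsatisfiable, and let $\mathcal F$ be a family of edge-disjoint admissible paths. Call a terminal edge *wasted* unless it is the first or last edge of a member of $\mathcal F$. It suffices to find two wasted edges in each copy, since then $2|\mathcal F|\le q(2\alpha-2)$.

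Cut the paths at all terminals. Each resulting segment is a $T$-path lying in one copy. Fix a copy. If it has fewer than $\alpha$ segments, then two of its terminal edges are unused. So suppose that it has $\alpha$ segments and at most one wasted edge.

Then all its segments but at most one are whole members of $\mathcal F$, and so are admissible. Among the four terminals, $s_1$ is adjacent only to $t_1$. Hence at least $\alpha_1-1$ segments join $s_1$ to $t_1$, and at most one further segment ends at $t_1$. An admissible segment that does not end at $t_1$ joins $s_2$ to $t_2$. Thus at most two segments are not straight, contradicting Lemma 2.2(d). □

The construction also sharpens Vygen's theorem for undirected graphs.

**COROLLARY 4.4.** *The undirected integer three-commodity flow problem is NP-complete even if $G+H$ is Eulerian, with demands counted as parallel edges, and one of the three demands is 1.*

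*Proof.* In Lemma 2.2, ask for $\alpha_i$ paths from $s_i$ to $t_i$ ($i=1,2$) and one path from $u$ to $v$. Whenever the first two demands are met, the unused edges contain the last path. □

*Remark.* The graph of Lemma 2.2 arises from an inner Eulerian graph by deleting one edge, namely $uv$. It also arises from one by adding two edges. Adding a single edge $e=uv$ is harmless for bistable $H$.

Indeed, by Proposition 4.2 we may assume that $u$ and $v$ are both inner. The edges unused by a maximum family contain either a $(u,v)$-path or two edge-disjoint paths from $u$ and $v$ to $T$. In the first case $e$ can be avoided, so $\mu(G,H)=\mu(G-e,H)$. In the second case $\mu(G',H')\ge\mu(G,H)+2$, and the algorithm of Proposition 4.2 is exact. It suffices to take the better of the two solutions.

## 5. Node demand problems

Given $m:T\to\mathbf Z_+$, the *node demand problem* asks for edge-disjoint admissible paths of which exactly $m(t)$ end at each terminal $t$. It is *Eulerian* if $(G,T)$ is inner Eulerian and $m(t)\equiv d(t)\pmod 2$ for all $t\in T$. Call $H$ *$r$-covered* if each node lies in at most $r$ maximal stable sets.

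**THEOREM 5.1** (see [3, section 6]). *An Eulerian node demand problem with a two-covered demand graph is feasible if and only if*
$$m(X\cap M)-m(X\cap(T-M))\le d(X) \tag{5.1}$$
*for every $X\subseteq V$ and every maximal stable set $M$.*

Parity cannot be relaxed here either. In the proof of Theorem 4.3, take $p=2$ and $m(t)=d(t)$. Parity fails at two nodes, the least positive number possible, and (5.1) holds by (2.2). Yet feasibility is NP-complete.

We turn to the demand graph. A path starting in a stable set $S$ must end in $N(S)$. This gives the necessary *cut condition*
$$m(X\cap S)-m(X\cap N(S))\le d(X)\qquad(X\subseteq V,\ S\text{ stable}). \tag{5.2}$$
For maximal $S$ it is (5.1). A *fractional solution with congestion $\rho$* gives nonnegative weights to admissible paths so that total weight $m(t)$ ends at each $t$ and each edge carries at most $\rho$.

For a nonempty stable set $S$, let $\mathcal M(S)$ be the family of maximal stable sets containing it. Their intersection is the *closure* $\bar S$, and sets of this form are called *closed*. We have $\mathcal M(\bar S)=\mathcal M(S)$ and
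$$N(\bar S)=N(S)=T-\textstyle\bigcup\mathcal M(S).$$
The *height* $\eta(H)$ is the largest number of members in a chain of closed sets. Along such a chain $|\mathcal M|$ strictly decreases. So an $r$-covered graph has height at most $r$.

**THEOREM 5.2.** *If (5.2) holds, there is a fractional solution with congestion $2\eta(H)-1$. If, moreover, $H$ is $r$-covered with $r\ge2$, there is one with congestion $2r-3$.*

The proof represents nodes by distance vectors, as in tight span duality [5]. Chekuri and Madan [1] used a parameter close to the height to bound the directed multicut gap.

*Proof.* Let $\rho$ be either of the two bounds. Make $G$ complete by adding edges of capacity zero. By Farkas' lemma, it suffices to prove
$$\sum_{t\in T}m(t)y(t)\le\rho\sum_{e\in E}\ell(e) \tag{5.3}$$
for all nonnegative edge lengths $\ell$ and all $y\in\mathbf R^T$ satisfying $y(s)+y(t)\le\operatorname{dist}_\ell(s,t)$ for $st\in F$. The sum on the right is over the original edges.

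Let $Q$ be the convex cone of vectors $f\in\mathbf R^T$ with $f(s)+f(t)\le0$ for all $st\in F$. For $v\in V$ define
$$f_v(t):=y(t)-\operatorname{dist}_\ell(v,t).$$
Then $f_v\in Q$, $f_t(t)=y(t)$, and $\|f_u-f_v\|_\infty\le\ell(e)$ for every edge $e=uv$. For $f\in Q$ and $\theta>0$, the set $S_\theta(f):=\{t:f(t)>\theta\}$ is stable.

For a closed set $Z$, let $\sigma_Z$ be $1$ on $Z$, $-1$ on $N(Z)$, and $0$ elsewhere. If $\mathcal M(Z)$ consists of exactly two sets $M,M'$, then
$$\sigma_Z=(\sigma_M+\sigma_{M'})/2. \tag{5.4}$$

Take unit vectors $e_Z$ indexed by the closed sets. For a nonempty stable set $S$, put $e(S):=(e_M+e_{M'})/2$ if $\mathcal M(S)$ consists of exactly two sets $M,M'$, and $e(S):=e_{\bar S}$ otherwise. Put $e(\emptyset):=0$. For $f\in Q$ define the nonnegative vector
$$x(f):=\int_0^\infty e(S_\theta(f))\,d\theta .$$

**CLAIM 3.** *$\sum_Z x_Z(f)\sigma_Z(t)\ge f(t)$ for all $f\in Q$ and $t\in T$.*

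*Proof.* By (5.4), the left side is the integral over $\theta>0$ of $\sigma_Z(t)$ with $Z=\overline{S_\theta(f)}$, where an empty $S_\theta(f)$ contributes zero. The integrand is 1 when $\theta<f(t)$. It is $-1$ only if $t$ has a neighbor $s$ with $\theta<f(s)$, and then $\theta<-f(t)$. □

**CLAIM 4.** *$\|x(f)-x(f')\|_1\le\rho\|f-f'\|_\infty$ for all $f,f'\in Q$.*

*Proof.* Subdivide the segment from $f$ to $f'$ at the points where two coordinates change order or one changes sign. It suffices to treat one piece, so assume there are no such points. Let $t_1,\dots,t_k$ be the terminals with positive coordinate at the midpoint, in nonincreasing order of that coordinate. They form a stable set. If $k=0$, both vectors $x(f),x(f')$ vanish.

Otherwise, let $Z_1\subset\dots\subset Z_n$ be the distinct closures of the sets $\{t_1,\dots,t_i\}$. Let $i_j$ be the first index giving $Z_j$. Put $\Delta_j:=f(t_{i_j})-f'(t_{i_j})$ and $\Delta_{n+1}:=0$. Then
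$$x(f)-x(f')=\sum_{j=1}^n(\Delta_j-\Delta_{j+1})\,e(Z_j). \tag{5.5}$$
With $\delta:=\|f-f'\|_\infty$, the norm of this sum is at most $(2n-1)\delta$. This proves the claim for $\rho=2\eta(H)-1$. It also proves it for $\rho=2r-3$, unless $n=r$.

If $n=r$, then $\mathcal M(Z_r)=\{M\}$ and $\mathcal M(Z_{r-1})=\{M,M'\}$ for some $M\ne M'$. The last two terms of (5.5) add up to
$$\frac{\Delta_{r-1}+\Delta_r}{2}\,e_M+\frac{\Delta_{r-1}-\Delta_r}{2}\,e_{M'} .$$
This vector has norm $\max(|\Delta_{r-1}|,|\Delta_r|)\le\delta$. The other terms contribute at most $2(r-2)\delta$. □

Fix a closed set $Z$. Apply (5.2) to $S=Z$ and $X=\{v:x_Z(f_v)>\theta\}$, and integrate over $\theta>0$. We get
$$\sum_{t\in T}m(t)\,\sigma_Z(t)\,x_Z(f_t)\le\sum_{uv\in E}|x_Z(f_u)-x_Z(f_v)| .$$
Now sum over $Z$. By Claim 3 the left side is at least $\sum_t m(t)y(t)$. By Claim 4 the right side is at most $\rho\sum_e\ell(e)$. This is (5.3). □

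*Remark.* For $r\ge3$ the word "fractional" cannot be omitted, even for Eulerian problems. Let $H$ be two disjoint triangles, let $G$ be a star whose leaves are the six terminals, and let $m\equiv1$. There is a fractional solution with congestion 1. There is no integer solution with any congestion, since $H$ has no perfect matching.

## 6. Lower bounds for node demands

One might hope to do better by replacing (5.2) with a more demanding condition on cuts. A *pairing* is a multiset of edges of $H$ covering each terminal $t$ exactly $m(t)$ times. Say that the *strong cut condition* holds if, for every $X\subseteq V$, some pairing has at most $d(X)$ pairs separated by $X$. This implies (5.2), and it means that no single cut obstructs an integer solution. All our examples satisfy it.

The following observation simplifies the checking. Suppose that the only edges at a terminal $t$ are $m(t)$ parallel edges to one inner node. Then we need only consider sets $X$ that do not separate $t$ from that node. Indeed, moving $t$ to the side of the node lowers $d(X)$ by $m(t)$ and changes the number of separated pairs by at most $m(t)$.

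**THEOREM 6.1.** *For every $r\ge2$ there is an Eulerian node demand problem with an $r$-covered demand graph that satisfies the strong cut condition and has no fractional solution with congestion below $2r-3$.*

*Proof.* For $r=2$ a single edge suffices, so let $r\ge3$. The terminals are $a_1,\dots,a_r$, $b_1,\dots,b_r$, $w$, and $w'$. In $H$, the $a_i$ form a stable set, the $b_j$ form a clique, and $a_ib_j$ is an edge exactly when $j\le i$. The nodes $w$ and $w'$ are adjacent to all other terminals and to each other.

The maximal stable sets are $\{w\}$, $\{w'\}$, $\{a_1,\dots,a_r\}$, and $\{a_1,\dots,a_{j-1},b_j\}$ for $1\le j\le r$. So $H$ is $r$-covered. Let $m(a_i)=m(b_i)=2$ for $2\le i\le r-1$, and let $m=1$ elsewhere.

The graph $G$ has three inner nodes $v_1,v_2,v_3$, and the only edge among them is $v_1v_2$. Each terminal $t$ is attached to one inner node by $m(t)$ edges, as follows.

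- For odd $i<r$, attach $a_i$ to $v_1$ and $b_i$ to $v_2$. For even $i<r$, do the reverse.
- Attach $a_r$ and $b_r$ to the same node as $b_{r-1}$.
- Attach $w$ and $w'$ to $v_3$.

This problem is Eulerian.

Consider two pairings. The first consists of $ww'$ and $m(a_i)$ copies of $a_ib_i$ for each $i$. None of its pairs crosses the cut around $v_3$ and its terminals.

The second consists of $wa_1$, $w'a_2$, $b_1a_2$, $b_{r-1}a_r$, $b_{r-1}b_r$, and two copies of $b_ia_{i+1}$ for $2\le i\le r-2$. Only $wa_1$ and $w'a_2$ join terminals attached to different inner nodes. So exactly one pair crosses the cut around $v_1$, and exactly one crosses the cut around $v_2$. The strong cut condition follows.

In a fractional solution, $w$ and $w'$ can be joined only to each other. Then $a_1$ must be joined to $b_1$, which exhausts $b_1$. Next, $a_2$ must be joined to $b_2$, and so on. All paths from $a_1,\dots,a_{r-1}$ therefore use $v_1v_2$, and their total weight is $1+2(r-2)=2r-3$. □

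Next we prove the converse of Theorem 5.1. It rests on the two demand patterns, $K_2+K_3$ and $3K_2$, for which Papernov [12] showed that the ordinary cut condition is insufficient.

**THEOREM 6.2.** *Suppose that $H$ has no isolated node and is not two-covered. Then some Eulerian node demand problem with demand graph $H$ satisfies the strong cut condition and has no fractional solution with congestion below $5/4$.*

*Proof.* Let $t$ lie in three maximal stable sets, and let $t'$ be a neighbor of $t$. Deleting $t$ and its neighbors from $H$ leaves a graph with at least three maximal stable sets. This graph contains an induced triangle, an induced $2K_2$, or an induced path on four nodes. Otherwise its edges would form a single complete bipartite graph, and it would have at most two maximal stable sets. Terminals not mentioned below are isolated in $G$ and have $m=0$.

Suppose first that there is such a triangle $abc$. Let $G=K_{2,3}$ with sides $\{t,t'\}$ and $\{a,b,c\}$. Let $m$ be 1 on the first side and 2 on the second. Since $t$ can be paired only with $t'$, the demands $tt',ab,bc,ca$ are forced, even fractionally.

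If $X$ has $i$ nodes of the first side and $j$ of the second, then $d(X)$ exceeds the separated demand by $(i-j)(i-j+1)\ge0$. So the strong cut condition holds. But the four demands need total length at least 8, and there are only 6 edges.

In the other two cases, name the four nodes $a,a',b,c$ so that $aa'$ and $bc$ are edges of $H$ and $a$ is adjacent to neither $b$ nor $c$. Take the same $K_{2,3}$ and add supply edges $a'b$ and $a'c$. Let $m(a)=m(a')=2$, and let $m=1$ on $t,t',b,c$. Now the demands $tt'$, $bc$, and two copies of $aa'$ are forced.

A cut separating $a$ from $a'$ separates one of the pairs $ab,ba'$ and one of the pairs $ac,ca'$. So the strong cut condition follows from the first case. The demands need total length at least $2+2+2\cdot3=10$, and there are only 8 edges. Both problems are Eulerian. □

Finally, the height determines when some constant congestion suffices.

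**COROLLARY 6.3.** *For a class of demand graphs, the cut condition guarantees fractional solutions of bounded congestion if and only if the class has bounded height. The same holds for the strong cut condition.*

*Proof.* Sufficiency is Theorem 5.2. Conversely, let $Z_0\subset\dots\subset Z_k$ be a chain of closed sets. A maximal stable set contains $Z_j$ exactly when it misses $N(Z_j)$, so the sets $N(Z_j)$ strictly increase. For $j\ge1$, choose $b_j\in N(Z_j)-N(Z_{j-1})$ and a neighbor $a_j\in Z_j$ of $b_j$. These $2k$ nodes are distinct, the $a_j$ form a stable set, and $a_ib_j\notin F$ for $i<j$.

If $m(a_j)=m(b_j)$ for all $j$ and $m=0$ elsewhere, induction on $j$ shows that $a_j$ must be joined to $b_j$. Thus every $k$-commodity problem with integer data can be written as a node demand problem for $H$, by attaching $a_j$ and $b_j$ to the ends of the $j$th commodity with $m(a_j)$ edges each. The ordinary cut condition becomes the strong cut condition. Leighton and Rao [9] gave $k$-commodity problems that satisfy it and need congestion $\Omega(\log k)$. □
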